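# Recovering Switching Factors in Quantile Regression with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a panel quantile model, a factor may be absent below some quantile level and present above it. I ask how weak such a factor can be and still be recovered. I assume independent cells, bounded regressors and effects, and one nonnegative switching component of vanishing size at an unknown level. Apart from the switch, the densities are Lipschitz and bounded away from zero on a fixed interval. In an $n\times n$ panel with a fixed rank bound of at least two, existing error bounds for nuclear norm regularized quantile regression require the factor's entries to exceed $n^{-1/2}$. For an abrupt switch, I show that convex programming succeeds above $n^{-3/4}$. Estimators of low coordinate degree fail below $n^{-3/4}$, up to a power of the degree, although exhaustive search succeeds above $\log n/n$. For a factor that enters gradually over a band of quantile levels, I find the exact order of the minimax recovery threshold as a function of the panel dimensions, the rank and the width of the band. The estimators use upper bounds on the rank, the size of the factor and the width of the band.

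**Keywords:** Quantile regression, interactive fixed effects, weak factors, minimax lower bounds, low-degree estimation.

## 1 Introduction

Quantile models with interactive fixed effects allow different factors to matter in different parts of the outcome distribution. Feng (2019) expresses this by multiplying each factor by an indicator of the quantile level. With $r$ factors, his nuclear norm regularized estimator has root mean squared error $\sqrt{r/(N\wedge T)}$ up to slowly growing terms, uniformly over compact sets of levels that avoid the jumps of the indicators. That rate is nearly optimal for the common component. A factor with smaller entries disappears inside the error bound, and it is natural to suppose that it cannot be recovered.

I show that the factors turned on by these indicators obey different limits. As an illustration, take $N=T=n$ and
$$Y_{it}=A_{it}+\varepsilon_{it}+J_{it}\mathbb 1(\varepsilon_{it}>0),$$
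where $A$ and $J$ have low rank and $0\le J_{it}\le\delta$. The outcome never falls between $A_{it}$ and $A_{it}+J_{it}$. A window of width $h$ around this interval therefore misses a probability mass proportional to $J_{it}$. The indicator of the window has variance of order $h$, so a low-rank fit to these indicators has error of order $\sqrt{h/n}$.

The difficulty is that $A$ is unknown. Regularized quantile regression locates it to within $n^{-1/2}$, and a window of that width suggests the threshold $\delta\asymp n^{-3/4}$. Narrower windows would do better, but placing them seems to require a search over all low-rank matrices.

I prove this picture in a model with regressors, unknown heterogeneous densities and an unknown switching level. The factor may enter along an unknown profile over a band of levels of width $b\ge0$, so the support need not have a gap. Let $\tau=r/(N\wedge T)$ and
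$$\delta_c=b^2+\sqrt{\tau b}+\tau^{3/4},\qquad \delta_s=b^2+\sqrt{\tau b\ell}+\tau\ell,\qquad \ell=\log\Big(e+\frac{\sqrt\tau}{b+\tau}\Big).\tag{1.1}$$
Recovery means that the mean squared error is $o(\delta^2)$, uniformly over the model. Under Assumptions 1–3 below, and with $\delta\to0$, there are three results.

1. An estimator that solves polynomially many convex programs recovers $J$ if $\delta/\delta_c\to\infty$.
2. Some estimator recovers $J$ if and only if $\delta/\delta_s\to\infty$.
3. If $N\asymp T$, $r\ge2$ and $\delta=O(\delta_c/D^6)$, then $J$ is not recovered by any estimator whose entries are sums of functions of at most $D$ outcomes.

None of the other factors needs to be strong.

The first related literature is on quantile factor models, including Ando and Bai (2020), Chen, Dolado and Gonzalo (2021), Belloni et al. (2023) and Feng (2019). Its error bounds for the common component are at best of order $(N\wedge T)^{-1/2}$, and Liu (2026) proves that this order is minimax at a single level. The same order is the usual barrier for weak factors in mean models (Onatski, 2012). Transforming the entries of a noisy low-rank matrix lowers the barrier by a factor that depends on the Fisher information of the noise (Lesieur, Krzakala and Zdeborová, 2015; Perry et al., 2018; Montanari, Ruan and Yan, 2018). The term $\sqrt{\tau b}$ is what their calculation would predict if $A$ were known. Here the informative region shrinks, and its location is itself an unknown low-rank matrix. This produces the terms $\ell$ and $\tau^{3/4}$. The first is a scanning cost of the kind studied by Arias-Castro, Donoho and Huo (2005). The exponent in the second arises from the same local fluctuations as the remainder in Kiefer (1967).

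The second related literature is on computational lower bounds. Schramm and Wein (2022) introduce low-degree lower bounds for estimation. I use the dual certificate method of Sohn and Wein (2025), including their reduction to connected graphs. Coordinate degree is studied for testing by Hopkins (2018) and Kunisky (2024). The example behind the third result resembles synchronization with many frequencies (Li, 2026). Its conditional densities may vanish on intervals that depend on the latent variables, and the certificate has to be built to avoid these intervals.

Section 2 sets out the model and the estimator. Section 3 studies the set of candidate locations for the switch. Section 4 states the main results, and Section 5 concludes. Appendices A and B prove the results of Sections 3 and 4, and Appendix C proves a technical lemma.

### Notation

The operator, nuclear, Frobenius, $\ell_1$ and maximum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. I write $m=N\wedge T$ and $n=N\vee T$, so that $\tau=r/m=rn/(NT)$. The matrix with entries $X_{it}'\beta$ is $X\cdot\beta$. The standard logistic law is $q$, with density $f_0$ and quantile function $\operatorname{logit}$. Positive constants $c,C$ may change between lines. They depend only on the fixed quantities $p,K,\underline f,\bar f,\bar f'$ below, and are called absolute if they depend on nothing.

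## 2 The Model and the Estimator

I condition on the regressors $X_{it}\in\mathbb R^p$ and on the fixed effects. The outcomes are
$$Y_{it}=G_{it}(U_{it})+J_{it}\Psi(U_{it}),\qquad G_{it}(u)=X_{it}'\beta_0(u)+L_{it}(u).\tag{2.1}$$
I call $G$ the regular part and $J$ the switching component. The function $\Psi$ starts to rise at a level $u_0\in(0,1)$, and $A=G(u_0)$ is the location of the switch. All of $\beta_0,L,J,\Psi,u_0$ are unknown.

**Assumption 1 (Sampling, Rank and Magnitude).** *The $U_{it}$ are i.i.d. $\mathrm{Unif}(0,1)$. The matrices $J$ and $L(u)$, $u\in(0,1)$, have rank at most $r$, where $1\le r\le m$. Moreover $\|X_{it}\|_1\le K$, $\|\beta_0(u_0)\|_\infty\le K$ and $\|A\|_\infty\le1$.*

**Assumption 2 (Regular Part).** *$G_{it}$ is the quantile function of a continuous distribution function $F_{it}$. On $[-2,2]$, $F_{it}$ has an $\bar f'$-Lipschitz density with $\underline f\le f_{it}\le\bar f$.*

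**Assumption 3 (Switch).** *$0\le J_{it}\le\delta$. The function $\Psi:[0,1]\to[0,1]$ is nondecreasing, equals $0$ for $u\le u_0$, and equals $1$ for $u>u_0+b$.*

Throughout, $0<\delta\le1/4$ and $0\le b\le1/4$, and $r,\delta,b$ may vary with $(N,T)$. I fix $0<\underline f\le1/20$ and $\bar f,\bar f'\ge1$, so that logistic errors are allowed.

Assumption 2 bounds the density on a fixed interval, which is stronger than the local condition in Feng (2019). It also excludes other abrupt switches in that interval. No moment condition is imposed. No condition separating $X$ from $L$ is needed either, because the target is $J$.

**Example 1 (Abrupt Switch).** With $b=0$, $\Psi(u)=\mathbb 1(u>u_0)$ is an indicator as in Feng's model. The restriction $J_{it}\ge0$ is then forced by the monotonicity of the conditional quantile function.

**Example 2 (Gradual Switch).** Let $\Psi$ be linear on $[u_0,u_0+b]$, with $b\ge\delta$. Then $u\mapsto J_{it}\Psi(u)$ is 1-Lipschitz, and the density of $Y_{it}$ stays bounded away from zero through the switch.

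Let $\mathcal P(\delta,b)$ be the set of parameters satisfying Assumptions 1–3 for the given regressors. The risk of an estimator is
$$\mathcal R(\hat J)=\sup_{\mathcal P(\delta,b)}\frac{\mathbb E\|\hat J-J\|_F^2}{NT\delta^2}.$$
The estimator $\hat J=0$ has risk one. If a fixed fraction of the entries of $J$ are of order $\delta$, then $\mathcal R(\hat J)\to0$ gives $\|\hat J-J\|_F/\|J\|_F\to0$ in probability.

The estimator has two steps. Draw independent Bernoulli$(1/2)$ variables $\sigma_{it}$, and call the cells with $\sigma_{it}=1$ the first subsample.

**Step 1.** Let $\mathcal G\subset(0,1)\times[-K,K]^p$ be a grid of at most $(Cm)^{p+1}$ points, with mesh at most $1/(2m)$ in $u$ and $1/(2Km)$ in each coordinate of $\beta$. For each $(u,\beta)\in\mathcal G$, compute
$$\hat L_{u,\beta}\in\arg\min_{L:\ \|X\cdot\beta+L\|_\infty\le3/2}\ \sum_{i,t}\sigma_{it}\,\rho_u(Y_{it}-X_{it}'\beta-L_{it})+\lambda\|L\|_*.\tag{2.2}$$
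Here $\rho_u(y)=y(u-\mathbb 1(y\le0))$, and $\lambda=C_0\sqrt n$ for a large absolute constant $C_0$. This is Feng's criterion on a subsample, with $\beta$ held fixed. The candidate locations are $\mathcal M_0=\{X\cdot\beta+\hat L_{u,\beta}:(u,\beta)\in\mathcal G\}$.

**Step 2.** For a candidate $M$ and a bandwidth $h$, define inner and outer indicators
$$I^M_{it}=\mathbb 1(|Y_{it}-M_{it}|\le h),\qquad O^M_{it}=\mathbb 1(h<|Y_{it}-M_{it}|\le2h),$$
and the loss
$$g^M_{it}(y)=O^M_{it}\Big(\frac{y^2}{4h}-y\Big)+I^M_{it}\,y.$$
Let $\mathcal H=\{H\in[0,\delta]^{N\times T}:\|H\|_*\le\delta\sqrt{rNT}\}$, a convex set that contains $J$. For a finite candidate set $\mathcal M$, define
$$(\hat M,\hat J)\in\arg\min_{M\in\mathcal M,\ H\in\mathcal H}\ \sum_{i,t}(1-\sigma_{it})\,g^M_{it}(H_{it}).\tag{2.3}$$
The problem is convex in $H$ for each $M$. With $\mathcal M=\mathcal M_0$, the procedure consists of $O(m^{p+1})$ convex programs, and I call it the convex estimator.

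## 3 The Candidate Set

This section shows that (2.3) works whenever the candidate set is not too large and one of its members is close to $A$ in most cells. The proofs are in Appendix A. Let
$$\kappa=\delta+b/\underline f.$$
The first lemma says that the switch stretches the outcome distribution by $J_{it}$ within an interval of length $\kappa$.

**Lemma 1.** *Let Assumptions 1–3 hold with $\kappa\le1/2$. Then*
$$\mathbb P(Y_{it}\le y)=F_{it}(y-s_{it}(y))$$
*for a nondecreasing 1-Lipschitz function $s_{it}$. It equals $0$ for $y\le A_{it}$ and equals $J_{it}$ for $y\ge G_{it}(u_0+b)+J_{it}$, in particular for $y\ge A_{it}+\kappa$.*

The check loss may have no curvature at $u_0$. Step 1 still produces a good candidate.

**Lemma 2.** *Under the conditions of Lemma 1, there is a nonrandom $(u,\beta)\in\mathcal G$ such that*
$$\|X\cdot(\beta-\beta_0(u_0))\|_\infty\le\frac1{2m},\qquad \frac{\mathbb E\|\hat L_{u,\beta}-L(u_0)\|_F^2}{NT}\le C(\tau+\delta^2).$$

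Let $\operatorname{bad}(M)$ be the fraction of cells with $|M_{it}-A_{it}|>h/2$.

**Lemma 3.** *Let Assumptions 1–3 hold, and let $2\kappa\vee\frac{\log(em)}{m}\le h\le\frac18$. Suppose that $\mathcal M\subset[-3/2,3/2]^{N\times T}$ depends only on the split and the first subsample, and that $|\mathcal M|\le e^{\Gamma NT}$ for a nonrandom $\Gamma\ge\tau$. Then the estimator (2.3) satisfies*
$$\frac{\mathbb E\|\hat J-J\|_F^2}{NT\delta^2}\le C\Big(\frac{\sqrt{h\Gamma}+\Gamma+h^2}{\delta}+\mathbb E\min_{M\in\mathcal M}\operatorname{bad}(M)\Big).\tag{3.1}$$

The reason is as follows. If the inner window contains the switch, the mean of $g^M_{it}(y)$ is close to $f_{it}(A_{it})(y^2/2-J_{it}y)$. This is minimized at $J_{it}$ whatever the value of the density. A misplaced window cannot produce an appreciably smaller mean. One criterion therefore selects the location and estimates $J$.

## 4 The Main Results

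The proofs for this section are in Appendix B. Recall $\delta_c$ and $\delta_s$ from (1.1).

**Theorem 1 (Convex Programming).** *If $2\kappa\vee\sqrt\tau\le h\le1/8$, the convex estimator satisfies*
$$\mathcal R(\hat J)\le C\Big(\frac{\sqrt{\tau h}+h^2}{\delta}+\frac{\tau+\delta^2}{h^2}\Big).\tag{4.1}$$
*If $\delta\to0$ and $\delta/\delta_c\to\infty$, then $\mathcal R(\hat J)\to0$ for $h=\sqrt{h_-h_+}$, where $h_-=\kappa+\sqrt\tau$ and $h_+=\sqrt\delta\wedge(\delta^2/\tau)$.*

The next result identifies what can be achieved with unlimited computation.

**Theorem 2 (Minimax Threshold).**

*(i) Every estimator satisfies $\mathcal R(\hat J)\ge c\,(1\wedge\delta_s/\delta)^2$, for an absolute constant $c$.*

*(ii) If $\delta\to0$ and $\delta/\delta_s\to\infty$, then the estimator (2.3) satisfies $\mathcal R(\hat J)\to0$ for a suitable bandwidth and a suitable, possibly exponentially large, candidate set.*

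When $b\ge\sqrt\tau$, the two thresholds have the same order, so the convex estimator attains the minimax threshold. For narrower bands they separate. Table 1 gives their orders in a square panel.

**Table 1: Thresholds for $N=T=n$ and fixed $r$**

| Width of the band | Any estimator, $\delta_s$ | Convex estimator, $\delta_c$ |
|---|---|---|
| $0\le b\le\log n/n$ | $\log n/n$ | $n^{-3/4}$ |
| $b=n^{-\gamma}$, $1/2<\gamma<1$ | $\sqrt{b\log n/n}$ | $n^{-3/4}$ |
| $n^{-1/2}\le b\le n^{-1/3}$ | $\sqrt{b/n}$ | $\sqrt{b/n}$ |
| $b\ge n^{-1/3}$ | $b^2$ | $b^2$ |

A rank-one matrix with entries of order $\delta$ has singular value of order $n\delta$. For an abrupt switch, the usual requirement that the singular value dominate $n^{1/2}$ thus becomes $n^{1/4}$ for the convex estimator and $\log n$ for exhaustive search. The term $b^2$ reflects identification: a smaller component can be absorbed into the regular part.

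I now show that a large class of estimators cannot remove the term $\tau^{3/4}$. An estimator has *coordinate degree at most $D$* if each entry is a finite sum of functions that each depend on at most $D$ outcomes and are square integrable under i.i.d. logistic outcomes. The functions may depend on the regressors in any way. The class contains all polynomials of degree $D$ in the outcomes and in arbitrary bounded transformations of single outcomes, such as check-function scores at any number of fixed thresholds.

Let $r\ge2$, $k=\lfloor r/2\rfloor$ and $w=\delta^{2/3}$. Divide the units into $k$ groups whose sizes differ by at most one, and do the same for the periods. Independently in each of the $k^2$ subpanels, draw
$$Y_{it}=a_i+a'_t+\operatorname{logit}(U_{it})+\frac{\delta(3+\xi_i)}4\,\Psi(U_{it}).\tag{4.2}$$
Here $a_i,a_t'$ are uniform on $[0,w]$, the $\xi_i$ are uniform signs, and all are independent. The function $\Psi$ is any fixed switch function with $u_0=1/2$ and band of width at most $b\wedge\delta$.

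Each group of periods and each group of units contributes at most one to the rank of $L(u)$, and $J$ has rank at most $k$. Every realization therefore lies in $\mathcal P(\delta,b)$ when $w\le1/8$. For $r=2$, the regular part is an ordinary two-way fixed effects model.

**Theorem 3 (Low-Degree Lower Bound).** *There are absolute constants $c,C$ with the following property. If $r\ge2$, $D\ge1$ and $\delta\le cD^{-6}(r/n)^{3/4}$, then under (4.2) every estimator of coordinate degree at most $D$ satisfies, in every cell,*
$$\mathbb E(\hat J_{it}-J_{it})^2\ge\Big(1-CD^3\delta^{4/3}\frac nr\Big)\operatorname{Var}(J_{it})\ge\frac{\delta^2}{32}.$$

**Corollary 1.** *If $r\ge2$ and $n/m$ is bounded, every estimator of coordinate degree at most $D$ satisfies*
$$\mathcal R(\hat J)\ge c'\Big(1\wedge\frac{\delta_c}{D^6\delta}\Big)^2,$$
*where $c'>0$ depends only on the bound on $n/m$.*

For instance, let $N=T=n$, $r=2$ and $b\le\delta=n^{-3/4-\epsilon}$, with $0<\epsilon<1/4$. Exhaustive search recovers $J$. Yet under (4.2), estimators of degree $n^{\epsilon/7}$ are asymptotically no better than the constant $3\delta/4$. Taking $b=\delta$ as in Example 2 shows that this does not depend on a gap in the support.

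**Remark 1.** Above the threshold, degree one is enough in (4.2). Take $M=0$ and $h=3w$. By Lemma 1, given the effects, $4(O^M_{it}-I^M_{it})$ has mean $J_{it}+O(w^2)$ and variance $O(w)$. Averaging along a row of a subpanel gives mean squared error at most $C\delta^2(\tau\delta^{-4/3}+\delta^{2/3})$. For $N\asymp T$, the exponent $3/4$ in Theorem 3 therefore cannot be improved.

## 5 Concluding Remarks

The rate $\sqrt\tau$ of regularized quantile regression does not limit the recovery of a factor that enters over a narrow band of quantile levels. It determines how narrow a window the convex estimator can place, and this leads to the threshold $\tau^{3/4}$. In balanced panels, low-degree estimators face the same threshold, while the minimax threshold can be polynomially smaller.

Theorem 3 is unconditional, but it covers a restricted class of estimators. It is evidence of hardness for polynomial-time algorithms and does not prove such hardness; low-degree predictions can fail in some problems (Buhai et al., 2025). It matches Theorem 1 only when $N\asymp T$. I have also not treated several switches, dependent cells, or adaptation to $r$, $\delta$ and $b$.

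## Appendix A Proofs of Lemmas 1–3

The following bound is used three times. It is proved in Appendix C.

**Lemma A1.** *Let the pairs $(g_{it},W_{it})$ be independent across cells. Suppose that $W_{it}\in\{0,1\}$ and that $g_{it}$ is a $W_{it}$-Lipschitz function on a fixed interval containing zero, with $g_{it}(0)=0$. Suppose $\mathbb EW_{it}\le v$, where $v\ge\log(en)/n$. Let $\mathcal K$ be a set of matrices with entries in these intervals, whose nuclear, Frobenius and maximum norms are at most $R_*,R_F,R_\infty$. For $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{H\in\mathcal K}\Big|\sum_{i,t}\big(g_{it}(H_{it})-\mathbb Eg_{it}(H_{it})\big)\Big|\le C\big(R_*\sqrt{nv}+R_F\sqrt{vx}+R_\infty x\big),$$
*where $C$ is absolute.*

**Proof of Lemma 1.** Drop the indices. Since $F$ is continuous, $Y=\varphi(G(U))$ with $\varphi(z)=z+J\Psi(F(z))$. For $z'\ge z$ we have $\varphi(z')-\varphi(z)\ge z'-z$. Hence $\varphi^-(y)=\sup\{z:\varphi(z)\le y\}$ is nondecreasing and 1-Lipschitz, and $\mathbb P(Y\le y)=F(\varphi^-(y))$.

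Set $s(y)=y-\varphi^-(y)$, which is also nondecreasing and 1-Lipschitz. Assumption 2 gives $G(u_0+b)\le A+b/\underline f<2$. Finally, $\varphi(z)=z$ for $z\le A$ and $\varphi(z)=z+J$ for $z>G(u_0+b)$, which gives the stated values of $s$. $\square$

**Proof of Lemma 2.** Choose a grid point with $|u-u_0|\le1/(2m)$ and $\|\beta-\beta_0(u_0)\|_\infty\le1/(2Km)$. The first claim follows. Put $L^0=L(u_0)$ and $A^0=X\cdot\beta+L^0$. The convex set $\mathcal D=\{\Delta:\|A^0+\Delta\|_\infty\le3/2\}$ contains zero. The error $\hat\Delta=\hat L_{u,\beta}-L^0$ minimizes over $\mathcal D$ the convex function
$$\Phi(\Delta)=\sum_{i,t}g_{it}(\Delta_{it})+\lambda\big(\|L^0+\Delta\|_*-\|L^0\|_*\big),$$
where $g_{it}(y)=\sigma_{it}[\rho_u(Y_{it}-A^0_{it}-y)-\rho_u(Y_{it}-A^0_{it})]$.

Let $\tilde F_{it}$ be the distribution function of $Y_{it}$. By Lemma 1, $\tilde F_{it}(A_{it})=u_0$, and for $y,y'\in[-3/2,3/2]$,
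$$\underline f(|y-y'|-\delta)\le|\tilde F_{it}(y)-\tilde F_{it}(y')|\le\bar f|y-y'|.$$
Therefore, for $\Delta\in\mathcal D$,
$$\mathbb Eg_{it}(\Delta_{it})=\frac12\int_0^{\Delta_{it}}\big(\tilde F_{it}(A^0_{it}+y)-u\big)\,dy\ge\frac{\underline f}4\Delta_{it}^2-C\Big(\delta+\frac1m\Big)|\Delta_{it}|.$$

The penalty is handled by the usual decomposition (Negahban and Wainwright, 2011). Let $\Delta''$ be $\Delta$ projected off both the column space and the row space of $L^0$, and let $\Delta'=\Delta-\Delta''$. Then $\Delta'$ has rank at most $2r$, $\|\Delta'\|_F\le\|\Delta\|_F$, and $\|L^0+\Delta''\|_*=\|L^0\|_*+\|\Delta''\|_*$. Thus
$$\|L^0+\Delta\|_*-\|L^0\|_*\ge\|\Delta\|_*-2\sqrt{2r}\,\|\Delta\|_F.$$

Set $B=C(\delta+1/m)\sqrt{NT}+2\sqrt{2r}\,\lambda$ and $R=4B^2/(\underline f\lambda)$. Apply Lemma A1 with $v=1$, $R_*=R_F=R_\infty=R$ and $x=\sqrt n$. If $C_0$ is large enough, the resulting bound is at most $\lambda R/2$. So with probability at least $1-e^{-\sqrt n}$, all $\Delta\in\mathcal D$ with $\|\Delta\|_*\le R$ satisfy
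$$\Phi(\Delta)\ge\frac{\underline f}4\|\Delta\|_F^2-B\|\Delta\|_F+\lambda\Big(\|\Delta\|_*-\frac R2\Big).\tag{A.1}$$

When $\|\Delta\|_*=R$, the right side is at least $B^2/\underline f>0$. Since $\Phi(\hat\Delta)\le\Phi(0)=0$, convexity forces $\|\hat\Delta\|_*<R$. Then (A.1) at $\hat\Delta$ gives $\|\hat\Delta\|_F\le6B/\underline f$. On the remaining event, $\|\hat\Delta\|_\infty\le3$. The lemma follows because $B^2\le CNT(\tau+\delta^2)$ and $e^{-\sqrt n}\le C\tau$. $\square$

**Proof of Lemma 3.** *The mean loss in one cell.* Fix a cell, drop its indices, and fix $M\in[-3/2,3/2]$. Define
$$j_1=s(M+h)-s(M-h),\qquad j_2=s(M+2h)-s(M-2h)-j_1.$$
Both are nonnegative, and $j_1+j_2\le J$. The map $y\mapsto y-s(y)$ sends the inner and outer windows to subsets of $[M-3h,M+3h]\subset[-2,2]$ with lengths $2h-j_1$ and $2h-j_2$. By Lemma 1 and Assumption 2,
$$\mathbb EI^M=f(M)(2h-j_1)+O(h^2),\qquad \mathbb EO^M=f(M)(2h-j_2)+O(h^2).$$
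For $0\le y\le\delta$, it follows that
$$\bar g^M(y):=\mathbb Eg^M(y)=f(M)\Big[\frac{y^2}2-j_1y+j_2y\Big(1-\frac y{4h}\Big)\Big]+O(\delta h^2).\tag{A.2}$$

The term in $j_2$ is nonnegative. I claim that
$$\bar g^M(y)\ge\frac{\underline f}2(y-J)^2-\frac{f(A)}2J^2-C\delta h^2.\tag{A.3}$$
If $j_1=0$, this follows from $f(M)y^2+f(A)J^2\ge\underline f(y-J)^2$, which uses $y,J\ge0$. If $j_1>0$, the inner window meets $[A,A+\kappa]$, so $|M-A|\le2h$. The bracket in (A.2) is at least $(y-J)^2/2-J^2/2$, and $|f(M)-f(A)|J^2\le Ch\delta^2\le C\delta h^2$. This proves (A.3).

If $|M-A|\le h/2$, the inner window contains $[A,A+\kappa]$, so $j_1=J$ and $j_2=0$. In every case the bracket at $y=J$ is at most $3\delta^2/2$. Hence
$$\bar g^M(J)\le-\frac{f(A)}2J^2+C\delta h^2+2\bar f\delta^2\,\mathbb 1(|M-A|>h/2).\tag{A.4}$$

*The stochastic error.* Condition on the split and the first subsample, and let
$$V=\max_{M\in\mathcal M}\sup_{H\in\mathcal H}\Big|\sum_{i,t}(1-\sigma_{it})\big(g^M_{it}(H_{it})-\bar g^M_{it}(H_{it})\big)\Big|.$$
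On $[0,\delta]$, $g^M_{it}$ has Lipschitz constant $I^M_{it}+O^M_{it}\in\{0,1\}$, whose mean is at most $v=4\bar fh$. Also $v\ge\log(em)/m\ge\log(en)/n$. Apply Lemma A1 with $R_*=\delta\sqrt{rNT}$, $R_F=\delta\sqrt{NT}$ and $R_\infty=\delta$. A union bound over $\mathcal M$ and integration of the tail give
$$\mathbb EV\le C\delta NT\big(\sqrt{h\Gamma}+\Gamma\big).$$
Compare the criterion at $(\hat M,\hat J)$ with its value at $(M,J)$ for the best candidate $M$. By (A.3) and (A.4),
$$\frac{\underline f}2\sum_{i,t}(1-\sigma_{it})(\hat J_{it}-J_{it})^2\le2V+CNT\Big(\delta h^2+\delta^2\min_{M\in\mathcal M}\operatorname{bad}(M)\Big).\tag{A.5}$$

*Passing to all cells.* Let $V'=\sup_{H\in\mathcal H}|\sum_{i,t}(\sigma_{it}-\frac12)(H_{it}-J_{it})^2|$. Apply Lemma A1 with $v=1$ to the functions $y\mapsto\sigma_{it}[(y-J_{it})^2-J_{it}^2]/(2\delta)$. The leftover term $\sum_{i,t}(\sigma_{it}-\frac12)J_{it}^2$ has standard deviation at most $\delta^2\sqrt{NT}$. Hence $\mathbb EV'\le C\delta^2NT\sqrt\tau$.

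The sum on the left of (A.5) is at least $\frac12\|\hat J-J\|_F^2-V'$. Since $\sqrt\tau\le\sqrt{h\Gamma}/\delta$, taking expectations proves (3.1). $\square$

## Appendix B Proofs of the Main Results

### Proof of Theorem 1

The conditions on $h$ imply $m\ge64$, so $h\ge m^{-1/2}\ge\log(em)/m$. Since $\log|\mathcal M_0|\le C\log(em)\le C\tau NT$, Lemma 3 applies with $\Gamma=C\tau\le Ch^2$. By Markov's inequality and Lemma 2,
$$\mathbb E\min_{M\in\mathcal M_0}\operatorname{bad}(M)\le C(\tau+\delta^2)/h^2.$$
This proves (4.1).

If $\delta\to0$ and $\delta/\delta_c\to\infty$, then each of
$$\delta,\qquad b^2/\delta,\qquad\tau/\delta,\qquad\tau b/\delta^2,\qquad\tau^{3/2}/\delta^2$$
tends to zero. Hence $h_-/h_+\to0$ and $h_+\to0$. The stated bandwidth is eventually admissible, and (4.1) is at most $C(h_-/h_+)^{1/4}$. $\square$

### Proof of Theorem 2(ii)

Let $\zeta=\delta/\delta_s\to\infty$. The hypotheses imply $\tau\to0$ and $\kappa\to0$. Along any subsequence with $\kappa\ge\sqrt\tau$, each term has $\delta\ge\sqrt\tau/2$ or $b\ge\underline f\sqrt\tau/2$. Hence $\delta/\tau^{3/4}\to\infty$, and Theorem 1 applies.

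Suppose then that $\kappa<\sqrt\tau$, and take $h=2\kappa$. Eventually $h\ge b+\tau$ and
$$h\ge\tau\log(e/\tau)\ge\log(em)/m.$$
For the first inequality in the display, use $h\ge b$ if $b>\tau^{3/4}$. Otherwise use $h\ge\zeta\tau\ell$ and $\ell\ge c\log(e/\tau)$.

The matrices of rank at most $2r$ and unit Frobenius norm have an $\epsilon$-net with at most $(9/\epsilon)^{2r(N+T+1)}$ elements, for $0<\epsilon<1$ (Candès and Plan, 2011, Lemma 3.1). Discretizing the radius as well, the set
$$\{\Delta:\operatorname{rank}\Delta\le2r,\ \|\Delta\|_F\le\zeta\sqrt{\tau NT}\}\tag{B.1}$$
has a net $\mathcal N$ of radius $h\sqrt{NT}/\zeta$ with
$$\log|\mathcal N|\le Crn\log(C\zeta^2\sqrt\tau/h)\le Crn\,\ell\log\zeta.$$

Let $\tilde L_{u,\beta}$ be a best rank-$r$ approximation of $\hat L_{u,\beta}$ in Frobenius norm. Let $\mathcal M$ consist of the matrices $X\cdot\beta+\tilde L_{u,\beta}+\Delta$, for $(u,\beta)\in\mathcal G$ and $\Delta\in\mathcal N$, with entries truncated to $[-1,1]$. Lemma 3 applies with $\Gamma=C\tau\ell\log\zeta$.

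At the grid point of Lemma 2, $\|L(u_0)-\tilde L_{u,\beta}\|_F\le2\|L(u_0)-\hat L_{u,\beta}\|_F$. Since $\delta^2\le\tau$, the matrix $L(u_0)-\tilde L_{u,\beta}$ lies in (B.1) with probability at least $1-C/\zeta^2$. On that event some candidate has $\operatorname{bad}(M)\le16/\zeta^2$, because $1/(2m)\le h/4$ eventually. Finally,
$$\frac\Gamma\delta+\frac{h\Gamma}{\delta^2}\le\frac{C\log\zeta}{\zeta},\qquad\frac{h^2}\delta\le C\Big(\delta+\frac1\zeta\Big).$$
Every term in (3.1) tends to zero. $\square$

### Proof of Theorem 2(i)

The classes $\mathcal P(\delta,b)$ increase with $\delta$. It therefore suffices to prove $\mathcal R(\hat J)\ge1/64$ in each of two cases, for a small absolute $c\le1/2$. In both, $\beta_0=0$ and $u_0=1/2$.

*Case 1: $\delta\le cb^2$.* Choose a smooth $\Psi$ with $|\Psi'|\le C/b$ and $|\Psi''|\le C/b^2$, and let $Q=\operatorname{logit}+\delta\Psi$. The density associated with $Q$ equals $1/Q'(u)$ at $Q(u)$, and its derivative there is $-Q''(u)/Q'(u)^3$. The first two derivatives of $Q$ are within $Cc$ of those of $\operatorname{logit}$. For small $c$, $Q$ therefore satisfies Assumption 2.

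The parameters $(G_{it},J_{it})\equiv(\operatorname{logit},\delta)$ and $(G_{it},J_{it})\equiv(Q,0)$ both belong to $\mathcal P(\delta,b)$ and generate the same data. Hence $\mathcal R(\hat J)\ge1/4$.

*Case 2: $\delta\le c(\sqrt{\tau b\ell}+\tau\ell)$.* By symmetry, assume $T=m$. Divide the periods into $r$ groups of size at most $2/\tau$. A block consists of one unit and one group. Independently across blocks, draw $a\sim\mathrm{Unif}[0,w]$ and, independently, $j$ uniform on $\{\delta/2,\delta\}$. Here $w=c_1\sqrt\tau$ with $c_1\le1/4$. Within the block, set
$$G_{it}(u)=a+\operatorname{logit}(u),\qquad J_{it}=j,\qquad\Psi(u)=1\wedge\frac{(\operatorname{logit}u)_+}b,$$
with $\Psi(u)=\mathbb 1(u>1/2)$ if $b=0$. Both $L(u)$ and $J$ have at most $r$ distinct columns, and every realization is in $\mathcal P(\delta,b)$. Since $\ell\le1+\sqrt\tau/(b+\tau)$, we have $\delta\le4c\sqrt\tau$, so $\delta\le w$ if $c\le c_1/4$.

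Let $\mathcal I_a=[a,a+b+j]$. The function $s$ has slope $j/(b+j)$ on $\mathcal I_a$ and is constant on each side of it. Because $|(\log f_0)'|\le1$, an outcome has density $1+\eta_a$ with respect to $q$, where
$$\Big|\eta_a+\frac j{b+j}\mathbb 1_{\mathcal I_a}\Big|\le e^{2w}-1\le4w.$$
Using $f_0\le1/4$ and $j\le\delta\le w$, we obtain
$$\int\eta_a\eta_{\tilde a}\,dq\le\frac{\delta^2}{4(b+\delta)}\mathbb 1(|a-\tilde a|\le b+\delta)+18w^2.$$
The hypothesis of this case gives $\delta^2/(b+\delta)\le2c\tau\ell$ and $b+\delta\le2(b+\tau)\ell$.

Fix $j$, and consider a block of $d\le2/\tau$ cells. Let $\chi^2$ be the chi-square divergence of its law, averaged over $a$, from $q^{\otimes d}$. With $\tilde a$ an independent copy of $a$,
$$1+\chi^2=\mathbb E\Big(1+\int\eta_a\eta_{\tilde a}\,dq\Big)^d\le e^{36c_1^2}\Big[1+\mathbb P(|a-\tilde a|\le b+\delta)\,(e^{c\ell}-1)\Big].$$
Put $x=\sqrt\tau/(b+\tau)$, so that $e^\ell=e+x$. The probability above is at most
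$$1\wedge\frac{4\ell}{c_1x}\le\frac{15\ell}{c_1}e^{-\ell}.$$
Since $e^{c\ell}-1\le c\ell e^{\ell/2}$ and $15\ell^2e^{-\ell/2}\le33$,
$$1+\chi^2\le e^{36c_1^2}(1+33c/c_1).$$

Choose $c_1$ and then $c$ so that $\chi^2\le1/4$. For each value of $j$, the law of the block is then within total variation distance $1/4$ of $q^{\otimes d}$. The two laws are thus within $1/2$ of each other, and the other blocks carry no information about $j$. Any estimator of $j$ errs by at least $\delta/4$ with probability at least $1/4$. Averaging over cells gives $\mathcal R(\hat J)\ge1/64$. $\square$

### Proof of Theorem 3

Form a bipartite graph with one vertex for each row and each column of each subpanel. Each cell is an edge $e$ joining its row to its column. All degrees are at most $d=4n/r$. Each vertex carries its own independent latent variables, $(a_i,\xi_i)$ or $a'_t$. Write $z$ for all of them, and $\mathbb E_z$ for integration over $z$ with the outcome arguments held fixed.

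Fix the target cell. Call its row vertex the root, and let $\xi$ be the sign at the root. I construct a random variable $Z$, depending on $z$ and the outcomes, such that
$$\mathbb E[Zg]=\mathbb E[\xi g]\ \text{ for all }g\text{ of coordinate degree at most }D,\qquad\mathbb EZ^2\le CD^3dw^2.\tag{B.2}$$
This suffices. Indeed, with $g=4\hat J_{it}/\delta-3$,
$$\frac{\mathbb E(\hat J_{it}-J_{it})^2}{\operatorname{Var}(J_{it})}=\mathbb E(g-\xi)^2=\mathbb Eg^2-2\mathbb E[Zg]+1\ge1-\mathbb EZ^2,$$
and $\operatorname{Var}(J_{it})=\delta^2/16$, $w^2=\delta^{4/3}$. The hypothesis gives $D^4w\le c^{2/3}$ and $D^3dw^2\le4c^{4/3}$. Both quantities may therefore be assumed smaller than any given absolute constant.

**Step 1: Bounds on the likelihood ratios.** Let $\mathcal I_e=[A_e,A_e+6\delta]\subset[0,3w]$. Since $\operatorname{logit}(1/2+\delta)\le5\delta$, Lemma 1 shows that $s_e'=0$ outside $\mathcal I_e$. Given $z$, the outcomes are independent, with densities relative to $q$ given by
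$$1+\eta_e(y)=(1-s_e'(y))\,\frac{f_0(y-s_e(y)-A_e)}{f_0(y)}.$$
Hence $\int\eta_e\,dq=0$, $|\eta_e|\le1$ on $\mathcal I_e$, and $|\eta_e|\le4w$ elsewhere.

Let $\omega(y)=1$ on $[0,3w]$ and $\omega(y)=\sqrt w$ elsewhere. Then
$$|\eta_e|\le\omega,\qquad\int\omega\,dq\le\tfrac32\sqrt w,\qquad\int\omega^2dq\le2w.\tag{B.3}$$
Fix $y$ and the latent variables at one endpoint of $e$. The probability that $y\in\mathcal I_e$ is then at most $6\delta/w=6\sqrt w$. So integrating $|\eta_e(y)|$ over the other endpoint gives at most $\theta\omega(y)$, where $\theta=10\sqrt w$.

For an edge set $S$, write $\eta_S=\prod_{e\in S}\eta_e(y_e)$ and $\omega_S=\prod_{e\in S}\omega(y_e)$. Call $S$ *rooted* if it is nonempty, connected and incident to the root. Let $v(S)$ be its number of vertices other than the root. If $S$ is rooted and $S'\subset S$ is rooted or empty, then
$$\mathbb E_z|\eta_{S\setminus S'}|\le\theta^{v(S)-v(S')}\omega_{S\setminus S'}.\tag{B.4}$$
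To see this, start from the vertices of $S'$ and the root. Attach the remaining vertices one at a time, each by one edge of $S\setminus S'$. Bound all other factors by (B.3), and integrate out the attached vertices in reverse order.

**Step 2: A recursion that avoids the intervals $\mathcal I_e$.** For $|S|\le D$, let
$$\chi_S=\prod_{e\in S}\mathbb 1(y_e\notin\mathcal I_e),\qquad\pi_S=\mathbb E_z\chi_S\ge1-6D\sqrt w\ge\tfrac12.$$
All sums over $S'$ below run over rooted sets. For rooted $S$ with $|S|\le D$, define recursively
$$\mu_S=\frac{\chi_S}{\pi_S}\Big(\mathbb E_z[\xi\eta_S]-\sum_{S'\subsetneq S}\mathbb E_z[\mu_{S'}\eta_{S\setminus S'}]\Big).\tag{B.5}$$
This is a function of $(y_e)_{e\in S}$ and of the latent variables at the vertices of $S$. For every $S$ with $|S|\le D$,
$$\sum_{S'\subset S}\mathbb E_z[\mu_{S'}\eta_{S\setminus S'}]=\mathbb E_z[\xi\eta_S].\tag{B.6}$$

For rooted $S$, (B.6) holds because $\mathbb E_z\mu_S$ equals the bracket in (B.5). For general $S$, let $S_0$ be the component of the root. Every rooted subset of $S$ lies in $S_0$. By independence, each side of (B.6) is the corresponding side for $S_0$ multiplied by $\mathbb E_z\eta_{S\setminus S_0}$. If $S_0$ is empty, both sides vanish because $\mathbb E\xi=0$.

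Next, with $K_j=3^jj!$,
$$|\mu_S|\le K_{|S|}\,\theta^{v(S)}\omega_S.\tag{B.7}$$
This follows by induction from (B.4) and (B.5), since
$$2\sum_{l=0}^{j-1}\binom jlK_l\le2(e^{1/3}-1)K_j\le K_j.$$

**Step 3: Centering.** For a function of one variable, define
$$(\Pi\phi)(y)=\phi(y)-2\,\mathbb 1(y<0)\int\phi\,dq.$$
The function $\Pi\phi$ has integral zero and agrees with $\phi$ on $[0,\infty)$. Also $\Pi\eta_e=\eta_e$. By (B.3), $|\phi|\le\omega$ implies $|\Pi\phi|\le4\omega$.

Let $\nu_S$ be the result of applying $\Pi$ to $\mu_S$ in every coordinate $y_e$, $e\in S$. It has four properties.

(a) It integrates to zero under $q$ in each coordinate.

(b) It vanishes if $y_e\in\mathcal I_e$ for some $e\in S$, because $\mu_S$ does and $\mathcal I_e\subset[0,\infty)$.

(c) By (B.7), $|\nu_S|\le(12D)^{|S|}\theta^{v(S)}\omega_S$.

(d) Identity (B.6) holds with $\nu$ in place of $\mu$. This follows by applying $\Pi$ to both sides in every coordinate of $S$.

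**Step 4: The certificate.** Define
$$Z_S=\frac{\nu_S\big(z,(Y_e)_{e\in S}\big)}{\prod_{e\in S}(1+\eta_e(Y_e))},\qquad Z=\sum_{S\text{ rooted},\ |S|\le D}Z_S,$$
with $Z_S=0$ whenever some $Y_e$, $e\in S$, lies in $\mathcal I_e$. By (a) and (b), for each $e\in S$, $Z_S$ has mean zero given $z$ and all outcomes other than $Y_e$. The $Z_S$ are therefore orthogonal.

Let $g$ depend only on the outcomes in a set $S_1$ with $|S_1|\le D$. Then $\mathbb E[Z_{S'}g]=0$ unless $S'\subset S_1$. Expanding the product of likelihood ratios and using (d),
$$\begin{aligned}\mathbb E[Zg]&=\sum_{S'\subset S_1}\int g\;\mathbb E_z\Big[\nu_{S'}\prod_{e\in S_1\setminus S'}(1+\eta_e)\Big]dq^{\otimes S_1}\\&=\sum_{S\subset S_1}\int g\sum_{S'\subset S}\mathbb E_z[\nu_{S'}\eta_{S\setminus S'}]\,dq^{\otimes S_1}\\&=\sum_{S\subset S_1}\int g\;\mathbb E_z[\xi\eta_S]\,dq^{\otimes S_1}=\mathbb E[\xi g].\end{aligned}$$
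By linearity, the first part of (B.2) holds.

For the second part, note that $1+\eta_e\ge3/4$ outside $\mathcal I_e$. By (b), (c) and (B.3),
$$\mathbb EZ_S^2\le(384D^2w)^{|S|}(100w)^{v(S)}.$$
Consider the rooted sets with $v(S)=j$ and $|S|=j+l\le D$. A spanning tree can be grown from the root in at most $(Dd)^j$ ways, and each remaining edge can be chosen in at most $D^2$ ways. By orthogonality,
$$\mathbb EZ^2\le\sum_{j\ge1}(38400\,D^3dw^2)^j\sum_{l\ge0}(384\,D^4w)^l\le CD^3dw^2.$$
This proves (B.2). $\square$

### Proof of Corollary 1

Let $\delta'=\delta\wedge cD^{-6}(r/n)^{3/4}$. Since $\mathcal P(\delta',b)\subset\mathcal P(\delta,b)$, Theorem 3 applied with $\delta'$ gives $\mathcal R(\hat J)\ge(\delta'/\delta)^2/32$. Combine this with Theorem 2(i), using $\delta_c\le\delta_s+\tau^{3/4}$ and the bound on $n/m$. $\square$

## Appendix C Proof of Lemma A1

Let $V$ denote the supremum. By continuity, it may be taken over a countable set. Let $\Xi$ have entries $\varepsilon_{it}W_{it}$, where the $\varepsilon_{it}$ are independent uniform signs. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the duality between the nuclear and operator norms give
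$$\mathbb EV\le4\,\mathbb E\sup_{H\in\mathcal K}|\langle\Xi,H\rangle|\le4R_*\,\mathbb E\|\Xi\|.$$

Consider a symmetric $d\times d$ matrix with independent, symmetrically distributed entries on and above the diagonal. Suppose they are bounded by one and the variances in each row sum to at most $\varsigma^2$. Bandeira and van Handel (2016, Corollary 3.12) show that its norm exceeds $3\varsigma+y$ with probability at most $de^{-cy^2}$. Applied to the symmetric dilation of $\Xi$, this yields
$$\mathbb E\|\Xi\|\le C\big(\sqrt{nv}+\sqrt{\log(2n)}\big)\le C\sqrt{nv}.$$

Now suppose $V$ is a countable supremum of sums of independent centered terms bounded in absolute value by $B$, and each sum has variance at most $\Sigma$. Klein and Rio (2005, Theorem 1.1) show that
$$\mathbb P(V\ge\mathbb EV+y)\le\exp\Big(-\frac{y^2}{2\Sigma+4B\,\mathbb EV+3By}\Big).$$
Here we may take $B=2R_\infty$ and $\Sigma=vR_F^2$, including each sum together with its negative. Thus, with probability at least $1-e^{-x}$,
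$$V\le C\big(\mathbb EV+R_F\sqrt{vx}+R_\infty x\big).$$
The bound on $\mathbb EV$ completes the proof. $\square$
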